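# Positive Capacity of Complexity-Constrained CDMA with Arbitrary Low-Correlation Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a noise-free CDMA downlink in which the sign of each matched filter output must equal the transmitted bit. Its capacity has so far been evaluated by averaging over random signatures. We prove that randomness is not needed for a positive rate. If $K$ signatures have cross-correlations of magnitude at most $\sqrt{\gamma/K}$, with $\gamma\ge2$ fixed, then the asymptotic capacity is at least $c/(\gamma\log\gamma)$ bit per user, where $c>0$ is an absolute constant. In particular, every selection of Gold or Kasami sequences has positive capacity at every fixed load. The bound is the best possible up to a factor $O(\log^2\gamma)$, and the order $K^{-1/2}$ of the correlation bound cannot be relaxed. The proof combines Morse theory on projective space with discrepancy rounding.

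## I. Introduction

The cheapest receiver for code-division multiple-access (CDMA) is a matched filter followed by a slicer. It makes no errors if the base station transmits only those bit vectors that the slicers reproduce. Shental, Kanter and Weiss [1] introduced this complexity-constrained channel and found a positive capacity at every load. Their calculation, which follows Gardner's count of metastable states in the Hopfield model [2], was extended to noise in [3] and to unequal powers in [4].

These works average the number of codewords over independent random chips. They give no guarantee for a particular signature set, including the algebraic sets used in practice. The rigorous second-moment analysis of the related friendly bisection problem [5] also relies on randomness.

Much less is known for a fixed matrix. The energy argument of [6] gives one antipodal pair of codewords. For graphs, Stiebitz's theorem [7] gives one non-trivial partition that is nearly stable. For one deterministic spin model, an exponential number of metastable states was argued in [8]. The closest general tool is Spencer's discrepancy theorem [9], which can keep the interference weaker than the signal at every receiver, but only at light load. For signatures meeting Welch's bound with equality at load two or more, no input has that property (see Section II). Every codeword must then exploit strong interference of the right sign.

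In this contribution we prove that every set of $K$ signatures with cross-correlations $O(K^{-1/2})$ has exponentially many codewords, whatever the implied constant. To our knowledge, this is the first such bound that holds for fixed signatures at all loads. We also show that the rate obtained can be improved by at most logarithmic factors.

Our tools come from topology and combinatorics. Since the Hopfield energy is even, it has saddle points of every index, an observation that goes back to Lusternik and Schnirelmann and to Morse. (Morse theory has also served as a constraint on counts of states in random spin glasses [10].) We modify the energy so that the index of a saddle controls how many users are undecided there. We then round one saddle in exponentially many ways.

## II. Channel Model

A synchronous downlink serves $K$ users with fixed unit-energy signatures $\mathbf s_1,\dots,\mathbf s_K\in\mathbb R^N$, binary or not. The load is $\beta\triangleq K/N$ and the correlations are $\rho_{ki}\triangleq\mathbf s_k^T\mathbf s_i$. Let $W$ be the symmetric matrix with zero diagonal and $W_{ki}=\rho_{ki}$ for $i\ne k$, and let $\rho_{\max}\triangleq\max|W_{ki}|$. An input $\mathbf x\in\{\pm1\}^K$ produces the matched filter outputs $\mathbf y=\mathbf x+W\mathbf x$. It is a *codeword* if $x_ky_k>0$ for all $k$, that is,

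$$x_k(W\mathbf x)_k>-1,\qquad k=1,\dots,K. \tag{1}$$

With $\mathcal N$ the number of codewords, the capacity is $C_K\triangleq K^{-1}\log_2\mathcal N$ bit per user. A maximizer of $\mathbf x^TW\mathbf x$ satisfies (1), so $\mathcal N\ge1$.

It matters that (1) is one-sided. For a Welch-bound-equality (WBE) set, defined by $\sum_k\mathbf s_k\mathbf s_k^T=\beta I$, the eigenvalues of $W$ lie in $\{\beta-1,-1\}$. If $\beta\ge2$, every input therefore has $\|W\mathbf x\|_\infty\ge1$.

We measure the quality of the signatures by the largest total power of $n$ interferers,

$$P(n)\triangleq\max_k\ \max_{|T|\le n}\ \sum_{i\in T}W_{ki}^2 .$$

Fix an integer $1\le m\le K/3$, and put $L\triangleq\ln(16K/m)>1$ and $c_0\triangleq10^{-9}$. Our assumption is

$$P(n)\le\frac{c_0}{L}\sqrt{\frac nm},\qquad n=1,\dots,m. \tag{2}$$

Section IV verifies (2), with $m$ proportional to $K$, for low-correlation sets and for random ones.

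The extreme points of $\{\mathbf u\in[0,1]^K:\|\mathbf u\|_1\le m\}$ are indicator vectors. After scaling $\mathbf u$ down if necessary, (2) thus gives

$$\sum_iW_{ki}^2u_i\le\frac{c_0}{L}\max\Big\{1,\frac{\|\mathbf u\|_1}{m}\Big\},\qquad \mathbf u\in[0,1]^K. \tag{3}$$

In particular, $P(n)\le c_0n/(Lm)$ for $n\ge m$.

## III. Capacity

Throughout this section $W$ is any real symmetric matrix with zero diagonal that satisfies (2), and $m\ge100$. We first find a fractional solution of (1) with room to spare. We then show how to round it, and finally count the roundings.

### A. A fractional codeword

For $\boldsymbol\xi\in[-1,1]^K$, the quantity $v_k\triangleq1-\xi_k^2$ measures how undecided user $k$ is. Define

$$w(v)\triangleq v\Big(1+\tfrac12\ln\tfrac1v\Big)^{3/2},\qquad V\triangleq\sum_kv_k,\qquad U\triangleq\sum_kw(v_k),$$

with $w(0)=0$. On $[0,1]$ the function $w$ is continuous and increasing. The inequality $1+t\le e^t$ gives $w(v)\le v^{1/4}\le1$.

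**Lemma 1.** *There is a point $\boldsymbol\xi\in[-1,1]^K$ such that*

$$|(W\boldsymbol\xi)_k|<\tfrac12\ \text{ if }|\xi_k|<1,\qquad \xi_k(W\boldsymbol\xi)_k>-\tfrac12\ \text{ if }|\xi_k|=1. \tag{4}$$

*Moreover $V\le2m$, and either $V\ge m$ or $U\ge m\sqrt L$.*

*Proof.* Let $\psi$ be the even function on $[-1,1]$ with $\psi''(t)=1/w(1-t^2)$ for $|t|<1$ and $\psi(\pm1)=0$. Since $w(1-t^2)\ge w(1-|t|)$ and $\int_0^1dv/w(v)=4$, this function exists and satisfies

$$|\psi'(t)|\le4,\qquad|\psi(t)|\le4(1-t^2). \tag{5}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $|\chi'|\le2$. Put $\theta\triangleq1/200$. For small $\epsilon>0$, consider on $\Omega\triangleq(-1,1)^K\setminus\{\mathbf 0\}$ the energy

$$\Psi(\boldsymbol\xi)\triangleq-\tfrac12\boldsymbol\xi^TW\boldsymbol\xi+\tfrac\theta2V+2\theta\,\chi\!\Big(\frac Vm\Big)\sum_k\psi(\xi_k)-\epsilon\sum_k\ln v_k-\epsilon\ln\|\boldsymbol\xi\|_2^2 .$$

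The second term is concave and will force a high index where $V\ge2m$. The third is strongly convex where $V\le m$, and will force a low index there unless $U$ is large. The last two terms make $\Psi$ tend to $+\infty$ at the boundary of $\Omega$.

*Existence of a saddle.* Since $\Psi$ is even, it defines a smooth function with compact sublevel sets on the manifold $\Omega/\{\pm1\}$. This manifold is homotopy equivalent to $\mathbb{RP}^{K-1}$, whose homology modulo 2 is non-zero in each degree $0,\dots,K-1$. We use two standard facts.

- Morse functions are dense in the strong $C^2$ topology [11, Ch. 6]. Hence there is a smooth even $g$ on $\Omega$, whose value, gradient and Hessian have norm at most $\epsilon$ everywhere, such that all critical points of $\Psi+g$ are non-degenerate.
- A manifold carrying a Morse function with compact sublevel sets has the homotopy type of a CW complex with one $d$-cell for each critical point of index $d$ [12, Thm. 3.5].

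Consequently $\Psi+g$ has a critical point $\boldsymbol\xi$ at which its Hessian $H$ has exactly $d\triangleq\lceil m/4\rceil$ negative eigenvalues. We now locate this point.

*The case $V\ge2m$ is impossible.* In this case $\chi$ and its derivatives vanish. The users with $v_k<m/K$ contribute at most $m$ to $V$, so there is a set $T$ of $m$ users with $v_k\ge m/K$.

The second derivative of $-\ln v_k$ is at most $4/v_k^2$, and the Hessian of $-\ln\|\boldsymbol\xi\|_2^2$ is negative on $\boldsymbol\xi^\perp$. On vectors supported in $T$ and orthogonal to $\boldsymbol\xi$ we thus have, for small $\epsilon$,

$$H\preceq-W_{TT}-\theta I+\epsilon\Big(\frac{4K^2}{m^2}+1\Big)I\preceq-W_{TT}-\frac\theta2I .$$

By (2), the squared eigenvalues of $W_{TT}$ sum to at most $c_0m$. Hence at most $4c_0m/\theta^2\le m/4$ eigenvalues are $\le-\theta/2$. It follows that $H$ has at least $3m/4-1>d$ negative eigenvalues, a contradiction.

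Therefore $V<2m$, and $\|\boldsymbol\xi\|_2^2=K-V\ge1$.

*If $V\le m$, then $U\ge m\sqrt L$.* In this case $\chi=1$ and its derivatives vanish. Let $D\triangleq\operatorname{diag}(w(v_k))\preceq I$. For small $\epsilon$,

$$H\succeq-W-\theta I+2\theta D^{-1}-3\epsilon I\succeq-W+\frac\theta2D^{-1}.$$

So $D^{1/2}WD^{1/2}$ has at least $d$ eigenvalues above $\theta/2$. Summing their squares and using (3), we get

$$\frac{\theta^2m}{16}\le\sum_{k,i}w(v_k)w(v_i)W_{ki}^2\le\frac{c_0U}{L}\max\Big\{1,\frac Um\Big\}.$$

If $U<m\sqrt L$, the right side is below $c_0m$. This is impossible because $c_0<\theta^2/16$.

*The interference at the saddle.* The $k$th partial derivative of the second and third terms of $\Psi$ is

$$-\theta\xi_k+2\theta\chi\,\psi'(\xi_k)-\frac{4\theta\xi_k}{m}\,\chi'\sum_i\psi(\xi_i).$$

By (5) and $V<2m$, its magnitude is at most $\theta+8\theta+64\theta=73\theta$. Stationarity of $\Psi+g$ now gives

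$$\Big|(W\boldsymbol\xi)_k-\frac{2\epsilon\xi_k}{v_k}\Big|\le73\theta+3\epsilon .$$

Let $\epsilon\to0$ along a sequence on which $\boldsymbol\xi$ converges in $[-1,1]^K$. The term $2\epsilon\xi_k/v_k$ always has the sign of $\xi_k$, and it tends to zero if the limit has $|\xi_k|<1$. Since $73\theta<1/2$, the limit satisfies (4). The conditions on $V$ and $U$ pass to the limit by continuity. ∎

### B. Rounding

We use the partial coloring theorem of Lovett and Meka [13], with its accuracy parameter sent to zero. Let $\mathbf f_1,\dots,\mathbf f_K\in\mathbb R^r$, $\mathbf z\in[-1,1]^r$ and $\lambda\ge0$, with $Ke^{-\lambda^2/16}\le r/16$. Then some $\mathbf z'\in[-1,1]^r$ has at least $r/2$ coordinates equal to $\pm1$ and satisfies $|\mathbf f_k^T(\mathbf z'-\mathbf z)|\le\lambda\|\mathbf f_k\|_2$ for all $k$.

**Lemma 2.** *Let each of $\mathbf b_1,\dots,\mathbf b_n$ be a signed sum of one to four columns of $W$, no column being used twice. Then there are signs $z_l=\pm1$ with*

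$$\Big\|\sum_lz_l\mathbf b_l\Big\|_\infty\le400\sqrt{c_0}\,\max\{1,\sqrt{n/m}\}.$$

*Proof.* Start from $\mathbf z=\mathbf 0$. Apply the partial coloring theorem repeatedly to the $r$ coordinates that are not yet $\pm1$, with $\lambda=4\sqrt{\ln(16K/r)}$. By the Cauchy–Schwarz inequality, each row of the matrix formed by the corresponding $r$ vectors has squared norm at most

$$4P(4r)\le\frac{16c_0}{L}\max\Big\{\sqrt{\frac rm},\frac rm\Big\}.$$

The ratio $\ln(16K/r)/L$ is at most $1$ for $r\ge m$, and at most $1+\ln(m/r)\le4(m/r)^{1/4}$ for $r\le m$. One round therefore changes each coordinate of the sum by at most

$$32\sqrt{c_0}\,\max\{(r/m)^{1/2},(r/m)^{1/8}\}.$$

Each round at least halves $r$. Summing over the rounds and using $32/(1-2^{-1/8})<400$ proves the claim. ∎

The next step is the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [14], arranged so that the total weight is almost preserved.

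**Lemma 3.** *Let each of $\mathbf a_1,\dots,\mathbf a_n$ be a sum of one or two columns of $W$, no column being used twice. Let $p_l\in[0,1]$ be dyadic rationals with $\sum p_l\le m$, and let $j\ge0$ be an integer. Then each $p_l$ can be rounded up or down to an adjacent multiple $p'_l$ of $2^{-j}$, exact multiples being left unchanged, so that*

$$\sum_lp_l-2^{-j}<\sum_lp'_l\le\sum_lp_l,\qquad\Big\|\sum_l(p'_l-p_l)\mathbf a_l\Big\|_\infty\le1000\sqrt{c_0}.$$

*Proof.* Suppose that the current weights are multiples of $2^{-h}$, where $h>j$. At most $2^hm$ of them are odd multiples. Group these in pairs, and if one is left over, decrease it by $2^{-h}$. In each pair $\{l,l'\}$, increase one weight by $2^{-h}$ and decrease the other by $2^{-h}$. The directions are chosen by applying Lemma 2 to the differences $\mathbf a_l-\mathbf a_{l'}$.

All weights are now multiples of $2^{-h+1}$. None has crossed a multiple of $2^{-j}$, and their sum has dropped by $0$ or $2^{-h}$. Since $\|\mathbf a_l\|_\infty\le2\sqrt{c_0}$, the error of this step is at most

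$$2^{-h}(400\cdot2^{h/2}+2)\sqrt{c_0}\le402\cdot2^{-h/2}\sqrt{c_0}.$$

Repeat with decreasing $h$, down to $h=j+1$. The finitely many losses of weight total less than $2^{-j}$, and $402\sum_{h\ge1}2^{-h/2}<1000$. ∎

### C. Counting

Take $\boldsymbol\xi$ from Lemma 1. Changing the sign of a row of $W$ and of the corresponding column affects neither $P(n)$ nor $\mathcal N$. We may therefore assume that $\xi_k\ge0$ for all $k$. Write $\xi_k=1-2p_k$, with $p_k\in[0,1/2]$. Then $2p_k\le v_k\le4p_k$, so $\sum p_k\le m$.

We first select a scale at which the $p_k$ carry enough entropy. Let

$$M_j\triangleq\sum_{k:\,p_k\le2^{-j}}p_k,\qquad j_0\triangleq\lfloor6L\rfloor .$$

We claim that

$$jM_j>m/100\quad\text{for some }1\le j\le j_0. \tag{6}$$

If $V\ge m$, then $M_1\ge m/4$ and (6) holds. Otherwise $U\ge m\sqrt L$, and we split the users into two classes.

A user with $p_k\le2^{-j_0-1}$ has $w(v_k)\le2^{(1-j_0)/4}\le m/(2K)$, because $j_0-1\ge6\ln(2K/m)$. These users contribute at most $m/2$ to $U$.

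Every other user has $2^{-h-1}<p_k\le2^{-h}$ for some $1\le h\le j_0$, and is counted in $M_1,\dots,M_h$. For such a user $v_k>2^{-h}$, so

$$w(v_k)\le4p_k(1.35h)^{3/2}\le10\,p_k\sum_{j=1}^h\sqrt j .$$

Adding these inequalities and using $\sum_{j\le j_0}j^{-1/2}\le2\sqrt{j_0}$, we find

$$\frac{m\sqrt L}{2}\le U-\frac m2\le10\sum_{j\le j_0}\sqrt j\,M_j\le49\sqrt L\,\max_{j\le j_0}jM_j .$$

This proves (6).

Fix such a $j$. The inequalities (4) and (6) are strict, so we may decrease the positive $p_k$ slightly to make them positive dyadic rationals. Put $t\triangleq\lfloor M_j/2\rfloor$ and $u\triangleq2^jt$. We show that $\mathcal N\ge2^{jt}$, which is trivial if $t=0$. For $t\ge1$ we apply Lemma 3 three times.

1. Round the weights $p_k\le2^{-j}$ to $0$ or $2^{-j}$. More than $2^jM_j-1$ of them, hence at least $2u$, end at $2^{-j}$. Fix a set $A$ of exactly $2u$ such users.
2. Round all weights outside $A$ to $0$ or $1$.
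3. Choose *any* perfect matching of $A$. Treat each of its $u$ pairs as one vector, the sum of its two columns, with weight $2^{-j}$. Round these weights to $0$ or $1$. Their sum is the integer $t$, so exactly $t$ pairs receive weight $1$.

The result is a vector $\mathbf p'\in\{0,1\}^K$. The input $\mathbf x$ with $x_k=1-2p'_k$ satisfies

$$\|W(\mathbf x-\boldsymbol\xi)\|_\infty\le2\cdot3\cdot1000\sqrt{c_0}<\tfrac12 .$$

If $\xi_k=1$, then the weight $p_k=0$ was never changed. So $x_k=1$, and (4) gives $(W\mathbf x)_k>-1$. If $\xi_k<1$, then (4) gives $|(W\mathbf x)_k|<1$. In both cases (1) holds, so $\mathbf x$ is a codeword.

Every perfect matching of $A$ thus yields a codeword whose negative entries in $A$ form a union of $t$ of its pairs. By symmetry, a given $2t$-subset of $A$ is such a union for a fraction $\binom ut/\binom{2u}{2t}$ of all the matchings. Therefore

$$\mathcal N\ge\binom{2u}{2t}\Big/\binom ut\ge\binom ut\ge2^{jt}.$$

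By (6), $jt\ge jM_j/2-j\ge m/200-6L$. For $m<100$ this last expression is negative, so the restriction $m\ge100$ can be dropped. We have proved our main result.

**Theorem.** *Let $W$ be a real symmetric $K\times K$ matrix with zero diagonal that satisfies (2) for an integer $1\le m\le K/3$. Then the number of solutions of (1) obeys*

$$\log_2\mathcal N\ \ge\ \frac m{200}-6\ln\frac{16K}{m}. \tag{7}$$

## IV. Results

### A. The worst low-correlation signatures

For $\gamma\ge2$, take the minimum of $C_K$ over all sets of $K$ signatures, of any length, with $K\rho_{\max}^2\le\gamma$. Let $C_{\min}(\gamma)$ be its lower limit as $K\to\infty$.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for all $\gamma\ge2$,*

$$\frac{c}{\gamma\log_2\gamma}\le C_{\min}(\gamma)\le\frac{16\log_2\gamma}{\gamma}. \tag{8}$$

*Proof.* For $n\le m$ we have $P(n)\le n\gamma/K\le(\gamma m/K)\sqrt{n/m}$. The function $\tau\ln(16/\tau)$ increases on $(0,1]$. So (2) holds with $m=\lfloor\tau K\rfloor$ whenever $\gamma\tau\ln(16/\tau)\le c_0$. We may take $\tau$ to be a small absolute constant times $1/(\gamma\log_2\gamma)$, and (7) gives the lower bound $\tau/200$.

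For the upper bound, note that distinct codewords place the transmitted signal in distinct cells of an arrangement of $K$ hyperplanes through the origin of $\mathbb R^N$. For $K\ge N$, Cover's count [15] gives

$$\mathcal N\le2\sum_{i<N}\binom{K-1}{i}\le2(eK/N)^N. \tag{9}$$

For $N=2^r-1$ with odd $r\ge3$, the Gold sequences [16] and their cyclic shifts supply $N(N+2)$ binary signatures with $\rho_{\max}\le2/\sqrt N$. Take the least such $N\ge4K/\gamma$, so that $N\le16K/\gamma+3$. For $\gamma>16$ and all large $K$, any $K$ of these signatures are admissible, and (9) gives $C_K\le(16/\gamma)\log_2(e\gamma/4)+o(1)$. For $\gamma\le16$ the upper bound in (8) exceeds one. ∎

The upper bound also shows that the order $K^{-1/2}$ is the exact threshold. If $K\rho_{\max}^2$ is allowed to diverge, however slowly, there are signature sets with $C_K\to0$.

Now fix the load and suppose that $\rho_{\max}\le\kappa/\sqrt N$ for a constant $\kappa\ge1$, as holds for Gold and Kasami sequences and their shifts. By Corollary 1, the asymptotic capacity is positive for every $\beta>0$. For $\beta\ge2$, (8) and (9) give

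$$\frac{c}{\kappa^2\beta\log_2(\kappa^2\beta)}\le\liminf_{K\to\infty}C_K\le\limsup_{K\to\infty}C_K\le\frac{\log_2(e\beta)}{\beta}. \tag{10}$$

For comparison, the saddle point in [1] satisfies $a^*\sim2\beta/\pi$ as $\beta\to\infty$. Substituting it in the random-spreading formula of [1] yields, in bits,

$$\beta C_\infty(\beta)=\tfrac12\log_2(2e\beta/\pi)+o(1). \tag{11}$$

The decay $\beta^{-1+o(1)}$ of that formula is therefore shared by every family with fixed $\kappa$.

### B. Random spreading

The theorem also gives a lower bound for the ensemble of [1] that does not assume self-averaging.

**Corollary 2.** *For independent equiprobable binary chips and any fixed $\beta>0$, with probability tending to one,*

$$C_K\ge\frac{c'}{(1+\beta)\ln^2(2+\beta)},$$

*where $c'>0$ is an absolute constant.*

*Proof.* Given $\mathbf s_k$, the $\rho_{ki}$ with $i\ne k$ are independent and satisfy $\mathbb E\,e^{N\rho_{ki}^2/4}\le\sqrt2$. By Markov's inequality and a union bound over $k$ and $T$,

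$$\Pr\Big\{P(n)>\frac{20n}{N}\ln\frac{eK}{n}\Big\}\le K\Big(\frac{eK}{n}\Big)^{-3n}\le K^{-2}.$$

With probability at least $1-1/K$, none of these events occurs. Since $1+\ln(m/n)\le2\sqrt{m/n}$, we then have $P(n)\le40L\sqrt{nm}/N$ for $n\le m$. So (2) holds if $40\beta L^2m/K\le c_0$. This permits $m/K$ to be a small constant times $1/((1+\beta)\ln^2(2+\beta))$, and (7) applies. ∎

### C. Noise margins and stable states

The theorem does not require $W$ to come from a signature set. Applying it to $W/\delta$, with $0<\delta\le1$, counts the inputs with $x_ky_k>1-\delta$ for all $k$. These tolerate any noise of amplitude at most $1-\delta$. Their rate obeys the lower bound in (8), with $\gamma/\delta^2$ in place of $\gamma$.

In the same way, let $J$ be any symmetric matrix with zero diagonal and entries in $[-1,1]$, and fix $0<\delta\le1/2$. For large $K$, at least $2^{c''\delta^2K/\ln(1/\delta)}$ sign vectors satisfy

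$$x_k(J\mathbf x)_k>-\delta\sqrt K,\qquad k=1,\dots,K, \tag{12}$$

where $c''>0$ is absolute. For example, every $K$-vertex graph has exponentially many bipartitions in which each vertex has fewer than $\delta\sqrt K$ more neighbors across the cut than on its own side.

Neither the slack nor the symmetry can be dropped. If all off-diagonal entries of $J$ equal one, only the two constant vectors have $x_k(J\mathbf x)_k\ge0$ for all $k$.

To see that symmetry is needed, let $J$ be a random skew-symmetric sign matrix, with $K$ divisible by four. Since $\mathbf x^TJ\mathbf x=0$, (12) forces $\|J\mathbf x\|_1\le2\delta K^{3/2}$. So at least $K/4$ of the first $K/2$ coordinates of $J\mathbf x$ have magnitude at most $8\delta\sqrt K$. Given the leading $K/2\times K/2$ block, these coordinates are independent, and each is that small with probability $O(\delta+K^{-1/2})$. The expected number of solutions is therefore at most $2^{3K/2}\,O(\delta+K^{-1/2})^{K/4}$, which tends to zero for small $\delta$.

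### D. The effect of a pilot

For low-correlation WBE sets, the logarithmic loss in (10) disappears if the channel is modified by adding one fixed waveform $\mathbf q\in\mathbb R^N$ to every transmission. Let $S$ have columns $\mathbf s_k$, and let $\mathcal N_{\mathbf q}$ count the inputs with $x_k\mathbf s_k^T(S\mathbf x+\mathbf q)>0$ for all $k$. The following argument uses the arcsine law and a Gaussian entropy bound, as is customary for one-bit receivers [17].

**Proposition.** *For any signature set, put $\Gamma\triangleq\sum_{k,i}\rho_{ki}\arcsin\rho_{ki}$, diagonal terms included. Then some $\mathbf q$ satisfies*

$$\log_2\mathcal N_{\mathbf q}\ge-\frac N2\log_2\Big(1-\frac{K^2}{N\Gamma}\Big).$$

*Proof.* Let $\mathbf g$ be a centered Gaussian vector with covariance $\sigma^2I_N$. Put $\mathbf x=\operatorname{sign}(S^T\mathbf g)$ and $\mathbf q=\mathbf g-S\mathbf x$, so that $\mathbf x$ is a codeword for the pilot $\mathbf q$. For each value of $\mathbf x$, the map from $\mathbf g$ to $\mathbf q$ is a translation. The differential entropies therefore satisfy $h(\mathbf g)=h(\mathbf q)+H(\mathbf x\mid\mathbf q)$, and

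$$\mathbb E\log_2\mathcal N_{\mathbf q}\ge H(\mathbf x\mid\mathbf q)\ge\frac N2\log_2\frac{N\sigma^2}{\mathbb E\|\mathbf q\|_2^2}.$$

Since $\mathbb E\,x_kx_i=(2/\pi)\arcsin\rho_{ki}$, we have $\mathbb E\|\mathbf q\|_2^2=N\sigma^2-2K\sigma\sqrt{2/\pi}+2\Gamma/\pi$. Taking $\sigma=\sqrt{2/\pi}\,\Gamma/K$ completes the proof. ∎

For WBE sets at fixed load with $\rho_{\max}\to0$, we have $\Gamma/K\to\beta+\pi/2-1$. A suitable pilot then gives asymptotically at least $\frac12\log_2(1+2\beta/(\pi-2))$ bit per chip. Because $2/(\pi-2)>2e/\pi$, this slightly exceeds the random-spreading value (11) for all large $\beta$. It is also within a factor $2+o(1)$ of the bound (9), which remains valid with a pilot.

## V. Concluding Remarks

We showed that cross-correlations of order $K^{-1/2}$ are enough to give the complexity-constrained downlink a positive capacity at every load. No randomness, spectral condition or algebraic structure is required. We also determined the worst-case rate up to a factor $O(\log^2\gamma)$.

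The constants in (7) and (8) were not optimized, and the guaranteed rates are far too small for system design. We do not know the correct power of the logarithm in (8). Finally, the rounding steps rest on an efficient algorithm, but Lemma 1 is only an existence statement. Whether such a fractional codeword can be found in polynomial time is open.
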